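\documentclass[prl,reprint]{revtex4-1}
\usepackage{amsmath,amsfonts,amssymb,mathtools}
\usepackage[mathscr]{euscript}
\usepackage{hyperref}

\newcommand{\R}{\mathbb{R}}
\newcommand{\CC}{\mathbb{C}}
\newcommand{\DA}{\mathcal{D}}
\newcommand{\dd}{\mathrm{d}}

\begin{document}

\title{Universal particle statistics of one-dimensional Coulomb gases:\\ a Fredholm determinant without a Painlev\'e equation}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
The typical fluctuations of extremal and bulk particles in a one-dimensional Coulomb gas are described by universal functions, defined by non-local differential equations with a single coupling $\delta$. We ask whether they share the two exact descriptions of the Tracy-Widom distribution: a Fredholm determinant and a Painlev\'e equation. For every $0<\delta<\infty$ we prove that they have the first and lack the second. The laws of the rightmost, leftmost and bulk particles are those of the last point, the first point and, given that there is just one, the only point of an explicit determinantal process. None of them satisfies an algebraic ordinary differential equation of any order. Moreover, every algebraic differential relation among them, at equal or different couplings, follows from the known factorization of the bulk density. Finally, the free energy of the harmonically confined gas, which Baxter reduced to an eigenvalue problem in 1963, satisfies no algebraic differential equation in $\delta$, even if the Gamma functions $\Gamma(a\delta^2+b)$, $a>0$, are allowed as coefficients.
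\end{abstract}

\maketitle

Much of the usefulness of universality in random matrix theory comes from the fact that the universal laws can be computed. For Dyson's log gas at inverse temperature $\beta=2$, the rightmost particle follows the Tracy-Widom (TW) distribution \cite{TW}
\begin{equation}
\det(1-K_{\rm Ai})_{(s,\infty)}=\exp\left(-\int_s^\infty (x-s)\,q(x)^2\,\dd x\right),
\label{eq:TW}
\end{equation}
where $K_{\rm Ai}$ is the Airy kernel and $q$ solves the Painlev\'e II equation. The left side identifies this law with the last point of a determinantal process, while the right side reduces it to an ordinary differential equation (ODE). The thermodynamics is explicit as well: for every $\beta$, the free energy in a harmonic trap consists of elementary terms and $\log\Gamma(1+\beta/2)$ \cite{Forrester}.

The one-dimensional Coulomb gas (CG), or jellium, is also regarded as exactly solvable. Baxter \cite{Baxter} reduced its free energy to a non-local eigenvalue problem, and Kunz \cite{Kunz} obtained its correlations by a transfer operator. Dhar \emph{et al.}\ \cite{Dhar} found that the rightmost particle in a harmonic trap is governed by an equation of the same kind. They solved it numerically, and remarked that an analytic determination of the eigenvalue seems hard. D\'iaz Hern\'andez Rojas, Hidalgo Calva and P\'erez Castillo \cite{DHP} then treated bulk particles and general convex potentials. They found a one-parameter family of universal functions, in which the bulk density factorizes into two edge distributions. Later work expressed gap and counting statistics through the same edge function \cite{Flack} and constructed edge point processes for other backgrounds \cite{CGJ}. In all these works the solution for a harmonic trap stops at an implicitly defined function. To our knowledge, it has not been asked whether either side of Eq.~\eqref{eq:TW} has a counterpart, or whether the factorization of Ref.~\cite{DHP} is the first of several hidden identities.

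Here we answer these questions. The Hamiltonian is
\begin{equation}
\mathscr{H}(\mathbf{x})=N^2\sum_{i=1}^N v(x_i)-N\alpha\sum_{i<j}|x_i-x_j| .
\end{equation}
For a particle with optimal position $x^*$, set $u=\sqrt{v''(x^*)}$, $W=Nu(x-x^*)$ and $\delta=2\alpha/u$. We assume $0<\delta<\infty$ throughout. With $\varphi(W)=e^{-W^2/2}$, the universal functions of Refs.~\cite{Dhar,DHP} obey
\begin{align}
F_1'(W)&=A_1\,\varphi(W)\,F_1(W+\delta),\label{eq:F1}\\
F_c'(W)&=A_c\,\varphi(W)\,F_1(W+\delta)\,F_0(W-\delta).\label{eq:Fc}
\end{align}
Here $F_1$ and $F_c$ are the cumulative distribution functions (CDFs) of the rightmost and of a bulk particle, and $F_0(W)=F_1(-W)$ is the probability that the leftmost particle exceeds $W$. All three are taken at the same coupling, shown as a superscript when needed. We use these equations as definitions and do not revisit the limit $N\to\infty$ that leads to them. Complete proofs of what follows are in the Supplemental Information.

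We begin with the left side of Eq.~\eqref{eq:TW}. Consider the non-symmetric kernel
\begin{equation}
K(x,y)=e^{-(x^2+y^2)/4}\;\mathbb{I}[\,y\le x+\delta\,],
\end{equation}
and let $D(z;S)=\det(1-zK)_S$ be its Fredholm series on a Borel set $S\subseteq\R$. This equals
\begin{equation}
\begin{gathered}
D(z;S)=\sum_{n\ge0}(-z)^nQ_n(S),\\
Q_n(S)=\int_{S^n}\prod_{i<n}\mathbb{I}[x_{i+1}>x_i+\delta]\prod_{i\le n}\varphi(x_i)\,\dd x_i ,
\end{gathered}
\label{eq:rods}
\end{equation}
with $Q_0=1$. It is the grand partition function of trapped hard rods of length $\delta$ at fugacity $-z$. Write $D(z)=D(z;\R)$. Our first main result is the following.

\textbf{(I)} \emph{For each $\delta>0$, Eq.~\eqref{eq:F1} has exactly one solution $(A_1,F_1)$ in which $F_1$ is a CDF. The constant $A_1$ is the smallest positive zero of $D$, and}
\begin{equation}
F_1(W)=\det(1-A_1K)_{(W,\infty)},\quad A_c=-\frac{1}{D'(A_1)} .
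\label{eq:det}
\end{equation}
\emph{There is an almost surely finite and non-empty determinantal point process with kernel $A_1K$. Its last point has CDF $F_1$ and its first point has CDF $1-F_0$. Given that it has exactly one point, this point has CDF $F_c$.}

This process is an auxiliary object, distinct from the gas. It is an inhomogeneous version of Shearer's process \cite{Shearer,HT}, taken at the largest intensity for which it exists. The link between that process and negative fugacity is well known \cite{Shearer}, and so is the determinantal structure of one-dependent processes on the integers \cite{BDF}. What we add is the identification with the particle statistics of the CG. It also gives a meaning to the known limit $A_1\sim1/(e\delta)$ for $\delta\to0$ \cite{Baxter,Dhar}, since $-1/(e\delta)$ is the singular fugacity of homogeneous hard rods \cite{HT}.

In view of Eq.~\eqref{eq:det}, one may expect an ODE for $F_1$ as well. A function is \emph{differentially algebraic} (DA) if it satisfies $\Pi(W,f,f',\dots,f^{(k)})=0$ for some non-zero polynomial $\Pi$. This class contains the elementary, Airy, hypergeometric, elliptic, theta and Painlev\'e functions. It is closed under algebraic operations, differentiation, integration and composition, so it contains the TW distribution \eqref{eq:TW}. Let $\DA$ be the field of DA meromorphic functions on $\CC$. The functions $F_0,F_1,F_c$ turn out to be entire, and eliminating the shifts from Eq.~\eqref{eq:Fc} gives one local identity among them,
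\begin{equation}
F_c'=-\frac{A_c}{A_1^2}\,e^{W^2/2}\,F_0'\,F_1' .
\label{eq:local}
\end{equation}
Our second main result says that there is no other.

\textbf{(II)} \emph{(a) The functions}
\begin{equation}
W\mapsto F_1^{\delta}(aW+b),\qquad \delta>0,\ a\in\R\setminus\{0\},\ b\in\R,
\end{equation}
\emph{are algebraically independent over $\DA$. (b) The functions $F_c^\delta$, $\partial_W^kF_0^\delta$ and $\partial_W^kF_1^\delta$, with $\delta>0$ and $k\ge0$, are algebraically independent over $\DA$. In particular, none of $F_0,F_1,F_c$ is DA for any $\delta>0$.}

Thus no finite formula in Painlev\'e transcendents can represent these laws, and there are no exceptional couplings playing the role of $\beta=1,2,4$. The same holds for the counting distribution of Ref.~\cite{Flack}, which is proportional to $F_1(\delta/2+W)^2F_1(\delta/2-W)^2$. Independence across couplings matters as soon as the potential is not harmonic. For the Wishart-Laguerre potential of Ref.~\cite{DHP}, $\delta$ is proportional to $x^*$, so a single gas displays a continuum of universal laws. By (II), no algebraic or differential identity connects them.

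Results of this type go back to H\"older's theorem that $\Gamma$ is not DA \cite{Holder}. There is now a general theory for linear difference equations \cite{ADH}, including independence for different shifts \cite{ADHW}. It does not apply to Eq.~\eqref{eq:F1}, where a derivative and a shift occur together. Our proof uses the fact that the $n$-rod term of $F_1$ decays like $\exp[-nW^2/2-\delta\binom n2W]$, so that its two exponents lie on a parabola. Far along this parabola, any polynomial relation forces all the $n$-rod terms to solve one linear ODE, which is impossible. This is a two-dimensional version of the gap arguments for Dirichlet and power series \cite{gap}. A separate algebraic argument then decouples functions with different ratios $\delta/a$, and in particular the two edges.

We turn to the thermodynamics. For $v(x)=x^2/2$ at inverse temperature $\beta$ one has $\delta^2=4\alpha^2\beta$, and the free energy per particle, in units of the temperature, is $\log A_1(\delta)$ up to elementary terms \cite{Baxter,Dhar}. By (I), $\zeta=\sqrt{2\pi}A_1$ is the first positive root of
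\begin{equation}
\sum_{n\ge0}(-\zeta)^nP_n(\delta)=1-\zeta+\tfrac12\,\mathrm{erfc}(\delta/2)\,\zeta^2-\dots=0,
\label{eq:root}
\end{equation}
where $P_n=(2\pi)^{-n/2}Q_n(\R)$. A fair comparison with the log gas must admit Gamma functions of $\beta$. Let $\mathcal{G}$ be the field generated over $\CC(\delta)$ by all the functions $\Gamma(a\delta^2+b)$, with $a>0$ and $b\in\CC$, and their derivatives. Our third main result reads:

\textbf{(III)} \emph{The functions $A_1(\delta)$ and $A_c(\delta)$ are real analytic for $\delta>0$. Neither of them, nor $\log A_1$, satisfies a non-trivial polynomial ODE with coefficients in $\mathcal{G}$ on any interval.}

The difficulty noted in Ref.~\cite{Dhar} is therefore intrinsic. Baxter's free energy cannot be obtained from $\mathcal{G}$ by finitely many algebraic operations, differentiations, integrations and substitutions into DA functions. The mechanism is the fusion of rods. When clusters of $a$ and $b$ rods touch, they contribute a factor $e^{-\ell\delta^2/8}$ with $\ell=ab(a+b)$. Each $\ell$ gives an infinitesimal symmetry of the differential relations among the $P_n$. Together these symmetries move the root of Eq.~\eqref{eq:root} in infinitely many independent directions, which no ODE allows.

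As a final remark, (II) and (III) concern ODEs in one variable at a time. They do not exclude a partial differential equation in $W$, $\delta$ and possibly further variables, and we leave its existence open.

\begin{thebibliography}{99}
\bibitem{TW} C. A. Tracy and H. Widom, Commun. Math. Phys. \textbf{159}, 151 (1994); \textbf{177}, 727 (1996).
\bibitem{Forrester} P. J. Forrester, \emph{Log-Gases and Random Matrices} (Princeton University Press, 2010).
\bibitem{Baxter} R. J. Baxter, Proc. Cambridge Philos. Soc. \textbf{59}, 779 (1963).
\bibitem{Kunz} H. Kunz, Ann. Phys. (N.Y.) \textbf{85}, 303 (1974).
\bibitem{Dhar} A. Dhar, A. Kundu, S. N. Majumdar, S. Sabhapandit, and G. Schehr, Phys. Rev. Lett. \textbf{119}, 060601 (2017); see also arXiv:1802.10374.
\bibitem{DHP} R. D\'iaz Hern\'andez Rojas, C. S. Hidalgo Calva, and I. P\'erez Castillo, arXiv:1803.11269.
\bibitem{Flack} A. Flack, S. N. Majumdar, and G. Schehr, arXiv:2202.12118.
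\bibitem{CGJ} D. Chafa\"i, D. Garc\'ia-Zelada, and P. Jung, arXiv:2012.04633.
\bibitem{Shearer} J. B. Shearer, Combinatorica \textbf{5}, 241 (1985); A. D. Scott and A. D. Sokal, J. Stat. Phys. \textbf{118}, 1151 (2005).
\bibitem{HT} C. Hofer-Temmel, arXiv:1504.02672.
\bibitem{BDF} A. Borodin, P. Diaconis, and J. Fulman, Bull. Amer. Math. Soc. \textbf{47}, 639 (2010).
\bibitem{Holder} O. H\"older, Math. Ann. \textbf{28}, 1 (1887).
\bibitem{ADH} B. Adamczewski, T. Dreyfus, and C. Hardouin, arXiv:1910.01874.
\bibitem{ADHW} B. Adamczewski, T. Dreyfus, C. Hardouin, and M. Wibmer, arXiv:2010.09266.
\bibitem{gap} A. Ostrowski, Math. Z. \textbf{8}, 241 (1920); L. Lipshitz and L. A. Rubel, Amer. J. Math. \textbf{108}, 1193 (1986).
\bibitem{CSV} L. Carlitz, R. Scoville, and T. Vaughan, Manuscripta Math. \textbf{19}, 211 (1976).
\bibitem{Kolchin} E. R. Kolchin, \emph{Differential Algebra and Algebraic Groups} (Academic Press, 1973), Chap. II.
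\bibitem{KO} E. R. Kolchin, Amer. J. Math. \textbf{90}, 1151 (1968).
\bibitem{Eisenbud} D. Eisenbud, \emph{Commutative Algebra with a View Toward Algebraic Geometry} (Springer, 1995), Sec. 16.5.
\bibitem{Ax} J. Ax, Ann. of Math. \textbf{93}, 252 (1971).
\bibitem{DDMS} M. Deneufch\^atel, G. H. E. Duchamp, Hoang Ngoc Minh, and A. I. Solomon, arXiv:1101.4497.
\end{thebibliography}

\clearpage
\onecolumngrid
\setcounter{equation}{0}
\renewcommand{\theequation}{S\arabic{equation}}

\begin{center}
{\large\bf Supplemental Information}
\end{center}

\section*{1. The Fredholm determinant: proof of (I)}

\subsection*{The hard-rod series}

Let $x_1<\dots<x_n$. Row $i$ of the matrix $\mathbb{I}[x_j\le x_i+\delta]$ consists of $m_i$ ones followed by zeros, where $m_i\ge i$ is non-decreasing in $i$. If $m_i=i$ for all $i$, the determinant is $1$. Otherwise two rows coincide. Hence
\begin{equation}
\det[K(x_i,x_j)]=\prod_i\varphi(x_i)\prod_{i<j}\mathbb{I}[\,|x_i-x_j|>\delta\,],
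\label{s:minor}
\end{equation}
which gives Eq.~\eqref{eq:rods}. Since $Q_n(S)\le(2\pi)^{n/2}/n!$, the function $D(z;S)$ is entire in $z$.

Write $Q_n(W)=Q_n((W,\infty))$ and $G_z(W)=D(z;(W,\infty))$. The substitution $x_i=W+(i-1)\delta+y_i$ gives
\begin{equation}
Q_n(W)=e^{-nW^2/2-\delta\binom n2W}q_n(W),\qquad
q_n(W)=\int_{0<y_1<\dots<y_n}e^{-W\sum_iy_i-\frac12\sum_i(y_i+(i-1)\delta)^2}\,\dd\mathbf{y}.
\label{s:qn}
\end{equation}
Each $q_n$ is entire, and
\begin{equation}
|q_n(W)|\le\frac1{n!}\,e^{-\frac{\delta^2}{2}\sum_{i<n}i^2}\left(\int_0^\infty e^{-y\,\mathrm{Re}\,W-y^2/2}\,\dd y\right)^{n}.
\label{s:bound}
\end{equation}
So the series for $G_z(W)$ converges absolutely and locally uniformly on $\CC^2$. From $Q_n'(W)=-\varphi(W)Q_{n-1}(W+\delta)$ we obtain
\begin{equation}
G_z'(W)=z\varphi(W)G_z(W+\delta),\qquad G_z(+\infty)=1,\qquad G_z(-\infty)=D(z).
\label{s:G}
\end{equation}

\subsection*{Existence and uniqueness}

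Define $Z_n(S)$ like $Q_n(S)$, but with the constraints $x_{i+1}\le x_i+\delta$. For $n\ge1$ and $1\le k\le n$, let $B_k$ be the same integral with $x_{i+1}>x_i+\delta$ for $i<k$ and $x_{i+1}\le x_i+\delta$ for $i\ge k$. Put $B_0=B_{n+1}=0$. Then $Q_kZ_{n-k}=B_k+B_{k+1}$ for $0\le k\le n$, and the alternating sum over $k$ telescopes to zero. This is the classical inversion of Ref.~\cite{CSV}:
\begin{equation}
D(z;S)\sum_{n\ge0}z^nZ_n(S)=1 .
\label{s:inv}
\end{equation}
Let $z_*$ be the radius of convergence of $\sum z^nZ_n(\R)$. It is positive and finite because $(\int_0^\delta\varphi)^n\le Z_n(\R)\le(2\pi)^{n/2}$. By Pringsheim's theorem $z_*$ is a singularity of $1/D$, so $D(z_*)=0$. As $0\le Z_n(S)\le Z_n(\R)$, Eq.~\eqref{s:inv} gives $D(z;S)>0$ for $0\le z<z_*$. Hence $z_*$ is the smallest positive zero of $D$, and
\begin{equation}
D(z_*;S)\ge0\quad\text{for every Borel set }S .
\label{s:pos}
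\end{equation}
By Eqs.~\eqref{s:G} and \eqref{s:pos}, $G_{z_*}$ is a CDF that solves Eq.~\eqref{eq:F1}.

Conversely, let a CDF $F$ solve Eq.~\eqref{eq:F1} with constant $z$. Then $F(W)=1-z\int_W^\infty\varphi(x)F(x+\delta)\,\dd x$. After $n$ iterations the remainder is at most $|z|^nQ_n(\R)\to0$. Thus $F=G_z$ and $D(z)=0$. Now integrate $\partial_x[G_z(x)G_{z'}(\delta-x)]$ over $\R$, and shift $x$ by $\delta$ in the second of the two terms. For all $z,z'$ this gives
\begin{equation}
D(z')-D(z)=(z-z')\int_\R\varphi(x)\,G_z(x+\delta)\,G_{z'}(\delta-x)\,\dd x .
\end{equation}
Take $z'=z_*$. The integrand is non-negative and is a product of non-zero entire functions, so the integral is positive. Therefore $z=z_*$, which proves uniqueness and $A_1=z_*$. Letting instead $z'\to z=A_1$ gives $-D'(A_1)=1/A_c$.

For $v=x^2/2$ and $\beta=1$, ordering the particles and completing squares shows that the partition function is $N!\,N^{-N}e^{-\mathscr{H}(\mathbf{x}^*)}Z_N(\R)$. Since $Z_{n+m}\le Z_nZ_m$, we have $Z_N(\R)^{1/N}\to1/A_1$. This recovers the interpretation of $\log A_1$ as a free energy.

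\subsection*{The point process}

For a finite set $X\subset\R$ let $r(X)=\det[A_1K(x,y)]_{x,y\in X}$, with $r(\emptyset)=1$. Let $S_X$ be the set of points at distance greater than $\delta$ from $X$. Write $\int\dd Y=\sum_n\frac1{n!}\int\dd y_1\cdots\dd y_n$. By Eqs.~\eqref{s:minor} and \eqref{s:pos},
\begin{equation}
J(X):=\int(-1)^{|Y|}\,r(X\cup Y)\,\dd Y=r(X)\,D(A_1;S_X)\ge0 .
\end{equation}
All sums converge absolutely, so inclusion-exclusion gives $r(X)=\int J(X\cup Y)\,\dd Y$. The case $X=\emptyset$ shows that $J$ is a probability density on finite configurations. The general case shows that its correlation functions are $r$.

The probability of finding no point in $S$ is then $D(A_1;S)$. This equals $0$ for $S=\R$, $F_1(W)$ for $S=(W,\infty)$, and $F_0(W)$ for $S=(-\infty,W)$. Finally, rods in the two half-lines of $S_{\{W\}}$ do not interact, so $J(\{W\})=A_1\varphi(W)F_0(W-\delta)F_1(W+\delta)$. This is proportional to $F_c'(W)$, which completes the proof of (I).

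\section*{2. Algebraic independence: proof of (II)}

\subsection*{Tools}

We call $f$ DA over a differential field $k$ if it solves a non-trivial polynomial ODE with coefficients in $k$. We use four standard facts, all in characteristic zero.
\begin{enumerate}
\item[(F1)] The elements that are DA over $k$ form a differential field, and anything DA over that field is DA over $k$ \cite{Kolchin}.
\item[(F2)] If some functions and all their derivatives are algebraically independent over $k$, they remain so over any differential extension whose elements are DA over $k$ \cite{Kolchin}.
\item[(F3)] Suppose that $u_i'\in k$ and that adjoining the $u_i$ adds no constants. If the $u_i$ are algebraically dependent over $k$, then a non-trivial linear combination of them with constant coefficients lies in $k$. This is the Kolchin-Ostrowski theorem \cite{KO}.
\item[(F4)] Elements of a field $\mathcal{M}\supset k$ are algebraically independent over $k$ if and only if their K\"ahler differentials in $\Omega_{\mathcal{M}/k}$ are linearly independent over $\mathcal{M}$ \cite{Eisenbud}.
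\end{enumerate}
Exponentially small terms will be separated by the following classical form of the Phragm\'en-Lindel\"of principle.

\medskip\noindent\textbf{Lemma 1.} \emph{Let $c$ be holomorphic and polynomially bounded on a sector $|\arg(z-x_0)|\le\theta<\pi$, with $x_0\in\R$. If $c(x)=O(e^{-\epsilon x^\kappa})$ as $x\to+\infty$, with $\epsilon>0$ and $\kappa>\pi/(2\theta)$, then $c\equiv0$.}

\smallskip\noindent\emph{Proof.} After a translation and division by a power of $1+z$, we may assume that $x_0=0$ and $c$ is bounded. Then $g(u)=c(u^{2\theta/\pi})$ is bounded for $\mathrm{Re}\,u\ge0$ and decays faster than any exponential on $\R_+$. For $M>0$, the function $e^{Mu}g(u)$ has exponential type and is bounded on $\R_+$ and $i\R$. By Phragm\'en-Lindel\"of it is bounded in both quadrants. Hence it is bounded in the half-plane by its supremum on $i\R$, which does not depend on $M$. Letting $M\to\infty$ gives $g=0$. $\square$

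\subsection*{Functions with a common step}

Call $h=\delta/a$ the \emph{step} of $f(W)=F_1^\delta(aW+b)$, and write $\tau_tf(W)=f(W+t)$. Equation~\eqref{eq:F1} becomes
\begin{equation}
f'=\phi\,\tau_hf,\qquad \phi(W)=aA_1\varphi(aW+b)\in\DA\setminus\{0\}.
\label{s:step}
\end{equation}
By induction, the vectors $(f,f',\dots,f^{(k)})$ and $(f,\tau_hf,\dots,\tau_{kh}f)$ are related by an invertible triangular matrix over $\DA$.

\medskip\noindent\textbf{Lemma 2.} \emph{Fix $h>0$. The functions $F_1^{ah}(a(W+t))$, with $a>0$ and $t\in\R$, are algebraically independent over $\DA$.}

\smallskip\noindent\emph{Proof.} Any finite subfamily is contained in a family $\{\tau_{jh}f_i: j\ge0,\ 1\le i\le m\}$, where $f_i(W)=F_1^{a_ih}(a_i(W+t_i))$ and
\begin{equation}
i\ne j,\ \ a_i=a_j\quad\Longrightarrow\quad t_i-t_j\notin h\mathbb{Z}.
\label{s:distinct}
\end{equation}
By the triangular relation and (F2), it suffices to prove that the derivatives $f_i^{(k)}$, $k\ge0$, are algebraically independent over $\CC$.

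\smallskip\emph{Step 1: expansions.} Let $\Sigma=\{|\arg W|\le2\pi/3\}$. Let $\mathcal{A}$ be the ring of entire functions that, like each of their derivatives, are polynomially bounded on $\Sigma$. We claim that $q_n(aW+b)\in\mathcal{A}$ for $a>0$ and $b\in\R$.

For $n\ge1$, put $\mathbf{y}=\rho\boldsymbol{\sigma}$ in Eq.~\eqref{s:qn}, with $\sum\sigma_i=1$, so that $\sum\sigma_i^2\ge1/n$. For $0\le\pm\arg W\le2\pi/3$, rotate the $\rho$ integral onto the ray $\arg\rho=\mp\pi/6$, as the Gaussian factor permits. On this ray $\mathrm{Re}(\rho W)\ge0$ and $\mathrm{Re}\,\rho^2=|\rho|^2/2$. The integrand of the $k$-th derivative is then at most $C|\rho|^{n-1+k}e^{C|\rho|-|\rho|^2/(4n)}$, uniformly in $W$ and $\boldsymbol{\sigma}$. This proves the claim.

For $\gamma=(p,r)\in\R^2$ put $X^\gamma=e^{-(pW^2+rW)/2}$. Each space $X^\gamma\mathcal{A}$ is stable under differentiation. With $s_i=a_i^2$, Eqs.~\eqref{eq:det} and \eqref{s:qn} give
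\begin{equation}
f_i=\sum_{n\ge0}T_{i,n},\qquad 0\ne T_{i,n}\in X^{e_i(n)}\mathcal{A},\qquad e_i(n)=\big(ns_i,\ ns_i[h(n-1)+2t_i]\big).
\end{equation}
Let $\Pi$ be a polynomial with constant coefficients in variables $y_i^{(k)}$, and let $\Pi(f)$ be its value at $y_i^{(k)}=f_i^{(k)}$. Multiplying out and collecting equal exponents gives a convergent series
\[
\Pi(f)=\sum_\gamma[\Pi]_\gamma,\qquad [\Pi]_\gamma\in X^\gamma\mathcal{A}.
\]
Only finitely many products contribute to exponents whose first coordinate is below a given bound.

\smallskip\emph{Step 2: if $\Pi(f)=0$, then every $[\Pi]_\gamma$ vanishes.} Otherwise, let $\gamma=(p,r)$ be the lexicographically smallest exponent with $[\Pi]_\gamma\ne0$. By Eqs.~\eqref{s:qn} and \eqref{s:bound},
\[
|Q_n(x+iy)|\le(\pi/2)^{n/2}e^{-n(x^2-y^2)/2}/n!\qquad(x\ge0).
\]
By Cauchy's estimate, the tail $\sum_{n\ge M}T_{i,n}$ and each of its derivatives are therefore $O(e^{-Ms_iW^2/2+CW})$ as $W\to+\infty$. Choose $M$ with $Ms_i>p+2$ for all $i$. Removing the tails changes $\Pi(f)$ by $O(e^{-(p+1)W^2/2})$ and leaves the terms with first exponent at most $p$ unchanged. Finitely many terms remain, and all the non-zero ones other than $[\Pi]_\gamma$ have larger exponents. Hence $X^{-\gamma}[\Pi]_\gamma=O(e^{-\epsilon W})$. Lemma 1, with $\theta=2\pi/3$ and $\kappa=1$, gives $[\Pi]_\gamma=0$, a contradiction. The same argument shows that for each $i$ the $T_{i,n}$ are linearly independent over $\CC$.

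\smallskip\emph{Step 3: the parabola.} Suppose that $s_1=\min_is_i$, and fix $\gamma$ and $d$. We claim that for large $n$, in every decomposition
\begin{equation}
e_1(n)+\gamma=\sum_l e_{i_l}(n_l)
\label{s:dec}
\end{equation}
with at most $d$ terms, exactly one pair $(i_l,n_l)$ equals $(1,n)$.

Put $p_l=n_ls_{i_l}\ge0$. The two coordinates of Eq.~\eqref{s:dec} give $\sum p_l=ns_1+O(1)$ and $\sum(s_1/s_{i_l})p_l^2=(ns_1)^2+O(n)$. Subtract the second relation from the square of the first:
\[
\sum_l\Big(1-\frac{s_1}{s_{i_l}}\Big)p_l^2+2\sum_{l<l'}p_lp_{l'}=O(n).
\]
Every term on the left is non-negative, and the largest $p_l$ is of order $n$. So all the other $p_l$ are $O(1)$, and the pair $(j,n')$ of the largest one has $s_j=s_1$ and $n'=n+O(1)$. The second coordinate of Eq.~\eqref{s:dec} now reads
\[
2ns_1\,[\,h(n'-n)+t_j-t_1\,]=O(1).
\]
The bracket takes finitely many values, so it vanishes for large $n$. By Eq.~\eqref{s:distinct}, $j=1$ and $n'=n$, as claimed.

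\smallskip\emph{Step 4: conclusion.} Suppose that $\Pi(f)=0$, with $\Pi\ne0$ of minimal degree. Discard the $f_i$ that do not occur in $\Pi$, and relabel so that $s_1$ is minimal. Put $\Pi_k=\partial\Pi/\partial y_1^{(k)}$. By minimality some $\Pi_k(f)$ is non-zero, so there is a $\gamma$ for which the $[\Pi_k]_\gamma$ do not all vanish. By Step 3, for large $n$ every product contributing to the exponent $e_1(n)+\gamma$ has exactly one factor $T_{1,n}^{(k)}$, and its other factors have total exponent $\gamma$. With Step 2 this gives
\[
0=[\Pi]_{e_1(n)+\gamma}=\sum_k[\Pi_k]_\gamma\,T_{1,n}^{(k)}\qquad\text{for all large }n .
\]
A non-zero linear ODE with entire coefficients thus has infinitely many linearly independent solutions, which is impossible. $\square$

\subsection*{Functions with different steps}

We now prove (II)(a), linearizing with differentials as in Ref.~\cite{Ax}. Let $\mathcal{M}$ be the field of meromorphic functions on $\CC$. Translations and differentiation preserve $\DA$, so they act on $\Omega_{\mathcal{M}/\DA}$ by
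\[
\tau_t(u\,\dd g)=(\tau_tu)\,\dd(\tau_tg),\qquad \partial(u\,\dd g)=u'\,\dd g+u\,\dd(g').
\]
Hence the ring of finite sums $L=\sum_tc_t\tau_t$, with $c_t\in\mathcal{M}$ and $t\in\R$, acts too. Let $\deg L$ be the largest $t$ with $c_t\ne0$, and put $\deg0=-\infty$. The degree is additive under products, so this ring has no zero divisors.

Any two non-zero elements $L,\tilde L$ satisfy $UL=V\tilde L$ for some non-zero $U,V$ (the Ore condition). To see this, identify the group generated by their shifts with $\mathbb{Z}^\nu$, and look for $U,V$ supported in a cube of side $B$. This gives at most $(B+C)^\nu$ homogeneous linear equations over $\mathcal{M}$ in $2B^\nu$ unknowns. For large $B$ there is a non-trivial solution, and then neither $U$ nor $V$ can vanish.

Suppose that (a) fails. Choose $f_i(W)=F_1^{\delta_i}(a_iW)$, $1\le i\le m$, with distinct pairs $(\delta_i,a_i)$, whose real translates are algebraically dependent over $\DA$, and with $m$ minimal. Let $h_i$ be their steps. After the reflection $W\to-W$, if necessary, $h_1>0$. By (F4) there is a relation
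\begin{equation}
\sum_iL_i\,\dd f_i=0,
\label{s:rel1}
\end{equation}
in which every $L_i$ is non-zero by minimality. By Eq.~\eqref{s:step}, $\dd(f_i')=\phi_i\tau_{h_i}\dd f_i$. Applying $\partial$ to Eq.~\eqref{s:rel1} therefore gives
\begin{equation}
\sum_i\tilde L_i\,\dd f_i=0,\qquad \tilde L_i=L_i'+L_i\,\phi_i\tau_{h_i},
\label{s:rel2}
\end{equation}
where $L_i'$ is obtained by differentiating the coefficients. If $h_i>0$ then $\deg\tilde L_i=\deg L_i+h_i$. If $h_i<0$ then $\deg\tilde L_i\le\deg L_i$.

Choose non-zero $U,V$ with $UL_1=V\tilde L_1$, so that $\deg U-\deg V=h_1$. Apply $U$ to Eq.~\eqref{s:rel1} and $V$ to Eq.~\eqref{s:rel2}, and subtract. The result is a relation that does not involve $f_1$, so it is trivial by minimality and (F4). Thus $UL_i=V\tilde L_i$ for every $i$, and $\deg\tilde L_i=\deg L_i+h_1$. This forces $h_i=h_1$ for every $i$, contradicting Lemma 2. Part (a) follows.

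\subsection*{Bulk particles}

By (a) and the triangular relation, the functions $\partial^kF_0^\delta$ and $\partial^kF_1^\delta$ are algebraically independent over $\DA$. Let $\mathcal{F}$ be the field that they generate over $\DA$. By Eq.~\eqref{eq:local}, $(F_c^\delta)'\in\mathcal{F}$. If the $F_c^\delta$ were algebraically dependent over $\mathcal{F}$, then (F3) would give $R\in\mathcal{F}$ and finitely many constants $\lambda_\delta$, not all zero, such that
\[
R'=e^{W^2/2}\sum_\delta\lambda_\delta\,(F_0^\delta)'(F_1^\delta)' .
\]
Regard $R$ as a rational function of the independent generators. If the highest order of a derivative in $R$ were $k\ge1$, then $R'$ would depend on a derivative of order $k+1\ge2$, unlike the right side. So $R$ contains no derivatives. But then $R'$ is affine in the first derivatives, whereas the right side is quadratic. This proves (b).

It follows at once that $F_0$ and $F_1$ are not DA. By Eq.~\eqref{eq:local}, for $k\ge1$ the function $F_c^{(k)}$ depends on $F_1^{(k)}$ and on no higher derivative. These functions are therefore algebraically independent, and $F_c$ is not DA. The same argument applies to $F_1(\delta/2+W)^2F_1(\delta/2-W)^2$, because by (a) the two functions $F_1(\delta/2\pm W)$ and their derivatives are algebraically independent.

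\section*{3. The free energy: proof of (III)}

From now on primes and $\partial$ denote derivatives in $\delta$, and $E=e^{-\delta^2/8}$.

\subsection*{Fusion of rods}

For an integer $\ell\ge1$ put $\omega_\ell=\sqrt{\ell/(8\pi)}\,E^\ell$. For a word $w=\ell_1\cdots\ell_k$ in positive integers, let $|w|=\sum\ell_i$ be its weight. Define
\[
I_\emptyset=1,\qquad I_{\ell w}(\delta)=\int_\delta^\infty\omega_\ell(u)\,I_w(u)\,\dd u .
\]
Shifting the integration variables shows that $E^{-|w|}I_w$ is a positive multiple of $\int_{0<y_1<\dots<y_k}e^{-\sum\ell_i(2\delta y_i+y_i^2)/8}\,\dd\mathbf{y}$. So $I_w$ is entire, and
\begin{equation}
|I_w(\delta)|\le|E|^{|w|}\,I_w(0)\qquad(\mathrm{Re}\,\delta\ge0).
\label{s:Ibound}
\end{equation}
As for all iterated integrals, $I_uI_w$ is the sum of $I$ over the shuffles of $u$ and $w$.

Given positive integers $\mathbf{m}=(m_1,\dots,m_k)$, take independent centered Gaussians $\xi_j$ with variances $1/m_j$, and set
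\[
P_{\mathbf{m}}=\mathrm{Prob}\big[\xi_{j+1}-\xi_j>\delta(m_j+m_{j+1})/2\ \text{ for all }j<k\big].
\]
Then $P_n=P_{(1,\dots,1)}$, and $P_{\mathbf{m}}=1$ when $k=1$. Differentiation in $\delta$ gives one boundary term for each $j$. Put $a=m_j$ and $b=m_{j+1}$. The density of $\xi_{j+1}-\xi_j$ at its threshold, multiplied by $(a+b)/2$, equals $\omega_{ab(a+b)}$. The center of mass $\bar\xi=(a\xi_j+b\xi_{j+1})/(a+b)$ has variance $1/(a+b)$ and is independent of this difference. At the threshold, $\xi_j=\bar\xi-b\delta/2$ and $\xi_{j+1}=\bar\xi+a\delta/2$. The remaining constraints are thus exactly those of the sequence $\mathbf{m}^{(j)}$ in which $a,b$ are replaced by $a+b$. Hence
\[
P_{\mathbf{m}}'=-\sum_{j<k}\omega_{m_jm_{j+1}(m_j+m_{j+1})}\,P_{\mathbf{m}^{(j)}},\qquad P_{\mathbf{m}}(+\infty)=0\quad(k\ge2).
\]
Integrating repeatedly, we find for $n\ge1$
\begin{equation}
P_n=\sum_\pi I_{w(\pi)} .
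\label{s:fusion}
\end{equation}
Here $\pi$ runs over the $(n-1)!$ orders in which the gaps between $n$ rods can be closed. The word $w(\pi)$ lists the numbers $ab(a+b)$ of the successive fusions. Since $3ab(a+b)=(a+b)^3-a^3-b^3$, all these words have weight
\[
g_n=(n^3-n)/3 ,
\]
and $g_n\ge n$ for $n\ge2$. As $P_n(0)=1/n!$, Eq.~\eqref{s:Ibound} gives
\begin{equation}
|P_n(\delta)|\le|E|^{g_n}/n!\qquad(\mathrm{Re}\,\delta\ge0).
\label{s:Pbound}
\end{equation}
In particular $D$ is jointly holomorphic in $z$ and $\delta$ for $|\arg\delta|<\pi/4$. By (I), its zero $A_1$ is simple and $D>0$ on $[0,A_1)$. The implicit function theorem shows that $A_1$, and hence $A_c$, are real analytic for $\delta>0$. We shall work with
\[
\zeta=\sqrt{2\pi}A_1,\qquad \chi=\frac1{\sqrt{2\pi}A_c}=\sum_{n\ge1}n(-\zeta)^{n-1}P_n .
\]

\subsection*{A graded ring and its symmetries}

Let $\mathcal{R}$ be the ring of meromorphic functions on $\CC$ that, like each of their derivatives, are holomorphic and polynomially bounded for large $|\delta|$ in the two sectors $|\arg(\pm\delta)|\le\pi/3$. Let $\mathcal{K}$ be its field of fractions. The ring $\mathcal{R}$ contains $\delta$ and, by Stirling's formula, $(\Gamma'/\Gamma)(a\delta^2+b)$ for $a>0$. So every element of $\mathcal{G}$ is DA over $\mathcal{K}$. By (F1), it suffices to prove that $\zeta$ and $\chi$ are not DA over $\mathcal{K}$. This also covers $\log A_1$, over which $A_1$ is DA. By analyticity, an ODE valid on an interval would be valid for all large $\delta$.

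No element of $\mathcal{K}$ is bounded below in modulus by $e^{\epsilon\delta^2}$, $\epsilon>0$, as $\delta\to+\infty$ or as $\delta\to-\infty$. Otherwise its denominator would have Gaussian decay there, and would vanish by Lemma 1 with $\theta=\pi/3$ and $\kappa=2$. In particular $E^j\notin\mathcal{K}$ for $j\ne0$. The next proof is the usual minimal-relation argument for iterated integrals \cite{DDMS}.

\medskip\noindent\textbf{Lemma 3.} \emph{The functions $E^{-|w|}I_w$ are linearly independent over $\mathcal{K}$.}

\smallskip\noindent\emph{Proof.} Among non-trivial relations, minimize first the greatest length of a word and then the number of words of that length. Let $w_0$ be a longest word, which cannot be empty. Normalize the relation to $\sum c_wI_w=0$, with $c_w\in E^{|w_0|-|w|}\mathcal{K}$ and $c_{w_0}=1$. Its derivative is a relation of the same form in which $w_0$ is absent and no new longest word appears. So the derivative is trivial:
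\[
c_w'=\sum_\ell\omega_\ell\,c_{\ell w}\qquad\text{for all }w .
\]
The coefficients of the longest words are thus constant, and can be non-zero only if $|w|=|w_0|$. Writing $w_0=\ell_0u$, we get $c_u'=\omega_{\ell_0}$. Hence $c_u$ has a non-zero limit at one of $\pm\infty$. Then $E^{-\ell_0}c_u\in\mathcal{K}$ has Gaussian growth there, a contradiction. $\square$

\medskip
For $k\ge0$, let $\mathcal{B}_k$ be the $\mathcal{R}$-span of the functions $E^{k-|w|}I_w$ with $|w|\le k$, and call $k$ the \emph{grade}. We have $\mathcal{B}_k\mathcal{B}_l\subseteq\mathcal{B}_{k+l}$ and $\partial\mathcal{B}_k\subseteq\mathcal{B}_k$. By Eq.~\eqref{s:Ibound}, an element of $\mathcal{B}_k$ is $E^k$ times a polynomially bounded holomorphic function on a sector $|\arg(\delta-x_0)|\le\pi/3$. Applying Lemma 1 to the lowest non-zero term of a finite sum with $b_k\in\mathcal{B}_k$, we obtain, for any integer $j$,
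\begin{equation}
\sum_kb_k=O(E^j)\ \text{ as }\delta\to+\infty\quad\Longrightarrow\quad b_k=0\ \text{ for }k<j .
\label{s:sep}
\end{equation}
So the sum $\mathcal{B}=\bigoplus_k\mathcal{B}_k$ is direct. Let $\hat{\mathcal{B}}=\prod_k\mathcal{B}_k$ be the corresponding ring of formal series.

By Lemma 3 we may define $\mathcal{R}$-linear maps $\Delta_\ell$ by
\[
\Delta_\ell(E^jI_w)=\begin{cases}E^jI_u,& w=u\ell,\\ 0,& w\text{ does not end in }\ell .\end{cases}
\]
Each $\Delta_\ell$ is a derivation, because the last letter of a shuffle is the last letter of one of the two words. It commutes with $\partial$, which removes first letters. On a one-letter integral $I_{\ell'}$ both compositions vanish. It lowers the grade by $\ell$, so it extends to $\hat{\mathcal{B}}$.

In Eq.~\eqref{s:fusion}, an order $\pi$ whose last fusion joins $a$ and $b$ rods consists of a shuffle of an order for the left cluster with an order for the right one, followed by that fusion. Therefore
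\begin{equation}
\Delta_\ell P_n=\sum_{\substack{a,b\ge1,\ a+b=n\\ ab(a+b)=\ell}}P_aP_b .
\label{s:Delta}
\end{equation}

\subsection*{From functions to formal series}

For $2\le j\le\infty$ put $\Phi_j(y)=1+\sum_{n=2}^j(-y)^nP_n$, so that Eq.~\eqref{eq:root} reads $\zeta=\Phi_\infty(\zeta)$. Since $P_n$ has grade $g_n\ge n$ for $n\ge2$, the equation $\hat\zeta=\Phi_\infty(\hat\zeta)$ has a unique solution in $\hat{\mathcal{B}}$. Put $\hat\chi=\sum_{n\ge1}n(-\hat\zeta)^{n-1}P_n$. Both series have grade-zero component $1$.

\medskip\noindent\textbf{Lemma 4.} \emph{A polynomial ODE with coefficients in $\mathcal{R}$ that is satisfied by $\zeta$ (resp.\ $\chi$) is also satisfied by $\hat\zeta$ (resp.\ $\hat\chi$).}

\smallskip\noindent\emph{Proof.} Work in the half-strip $\mathrm{Re}\,\delta\ge\delta_0$, $|\mathrm{Im}\,\delta|\le1$, with $\delta_0$ large. On the disc $|y-1|\le1$, Eq.~\eqref{s:Pbound} gives
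\[
|\Phi_j-1|+|\partial_y\Phi_j|\le C|E|^2,\qquad|\Phi_\infty-\Phi_j|\le C|E|^j .
\]
So all the $\Phi_j$ are contractions of this disc. The fixed point of $\Phi_\infty$ is holomorphic in $\delta$. For real $\delta$ it is real and is the only root of Eq.~\eqref{eq:root} in $[0,2]$, so it equals $\zeta$.

Let $\zeta_j\in\mathcal{B}$ be the $j$-th iterate of $\Phi_j$ starting from $1$. The estimates above give $\zeta-\zeta_j=O(|E|^j)$ in the half-strip. The same recursion, read in grades, shows that $\hat\zeta-\zeta_j$ has no component of grade less than $j$. By Cauchy's estimate on discs of radius $1/\delta$, we have $\partial^k(\zeta-\zeta_j)=O(\delta^kE^j)$ on the real axis.

Hence $\Pi(\zeta)=0$ implies $\Pi(\zeta_j)=O(E^{j-1})$. By Eq.~\eqref{s:sep}, the components of $\Pi(\zeta_j)$ of grade less than $j-1$ vanish, and they coincide with those of $\Pi(\hat\zeta)$. As $j$ is arbitrary, $\Pi(\hat\zeta)=0$. For $\chi$, use the approximations $\sum_{n=1}^jn(-\zeta_j)^{n-1}P_n$ in the same way. $\square$

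\subsection*{Conclusion}

Let $\ell$ run over the integers $k(k+1)$, $k\ge1$, which are of the form $ab(a+b)$ with $a=1$. By Eq.~\eqref{s:Delta} and the positivity of the $P_a$, there is a smallest $n=n(\ell)$ for which $\eta_\ell:=\Delta_\ell P_n$ is non-zero. Since $\ell\le n^3/4$, we have $n(\ell)\to\infty$ as $\ell\to\infty$. The grade of $\eta_\ell$ is $g_n-\ell=g_a+g_b$ for some $a+b=n$, so it also tends to infinity. The $\eta_\ell$ therefore span an infinite-dimensional space over $\CC$.

Applying $\Delta_\ell$ to the equations that define $\hat\zeta$ and $\hat\chi$ gives
\[
\hat\chi\,\Delta_\ell\hat\zeta=\sum_m(-\hat\zeta)^m\Delta_\ell P_m,\qquad
\Delta_\ell\hat\chi=\sum_mm(-\hat\zeta)^{m-1}\Delta_\ell P_m-(\Delta_\ell\hat\zeta)\sum_{m\ge2}m(m-1)(-\hat\zeta)^{m-2}P_m .
\]
The grade $g_m-\ell$ of $\Delta_\ell P_m$ increases strictly with $m\ge2$, and the last sum has only positive grades. So the lowest components of $\Delta_\ell\hat\zeta$ and $\Delta_\ell\hat\chi$ are $(-1)^n\eta_\ell$ and $(-1)^{n-1}n\,\eta_\ell$, respectively.

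Suppose now that $\zeta$ or $\chi$ is DA over $\mathcal{K}$, and let $\hat y$ be the corresponding formal series. Clearing denominators and using Lemma 4, we get a non-zero polynomial $\Pi$ over $\mathcal{R}$ with $\Pi(\hat y,\hat y',\dots)=0$. Choose such a $\Pi$ of minimal degree. Then the series $\Pi_k=(\partial\Pi/\partial y^{(k)})(\hat y,\hat y',\dots)$ do not all vanish. Applying $\Delta_\ell$ gives
\[
\sum_k\Pi_k\,\partial^k(\Delta_\ell\hat y)=0 .
\]
Let $k_0$ be the lowest grade that occurs in any $\Pi_k$, and let $b_k$ be the component of $\Pi_k$ of that grade. The component of the last identity of grade $k_0+g_{n(\ell)}-\ell$ yields
\[
\sum_kb_k\,\eta_\ell^{(k)}=0 .
\]
This is a non-zero linear ODE with meromorphic coefficients that do not depend on $\ell$. Its solution space is finite-dimensional, yet it contains every $\eta_\ell$. This contradiction proves (III).

\end{document}
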